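# Learning Best Paths in Quantum Networks with Near-Optimal Link Usage

Claude

*Autonomous unpublished manuscript*

**Abstract.** Finding the highest-fidelity route through a quantum network requires benchmarking its links, and every transmission consumes quantum resources. Wang et al. (INFOCOM 2025) proved that link-level benchmarking finds the best path at cost $O(L_{\max}^2H\log(LH/\delta))$, where $L$ is the number of links, $L_{\max}$ the largest path length, and $H$ the sum of inverse squared link gaps. We give an algorithm that also chooses the bounce number of each experiment. When the best path is usable and the gaps are bounded, its cost is $O(H\log(2L_{\max})\log(KLH/\delta))$, where $K$ is the number of paths. Every algorithm that keeps the bounce numbers fixed loses a polynomial factor in $L_{\max}$ on some networks. We also speed up every Gaussian combinatorial bandit algorithm, link by link. Finally, we determine the optimal cost on every network as $\delta\to0$, within a factor $O(\log L)$, against arbitrary quantum protocols with perfect devices. This factor is unavoidable for link-level benchmarking.

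## I. Introduction

A quantum network carries qubits between distant nodes along paths of noisy links. Noise accumulates along a path, so applications such as quantum key distribution (QKD) depend on choosing a good one. Link qualities are unknown in advance. They can be measured by network benchmarking [2], which bounces a qubit across a link several times and then measures it.

Wang et al. [1] formulated the search for the best path as an online learning problem. For link-level feedback, their main theorem states that the algorithm BeQuP-Link succeeds with probability $1-\delta$ at cost

$$O\!\left(L_{\max}^2\,H\log\frac{LH}{\delta}\right),\qquad H=\sum_\ell \Delta_\ell^{-2}. \tag{1}$$

The strongest general tools for this problem come from combinatorial pure exploration [4], [5], and their dependence on $\delta$ is already optimal or nearly so in their sampling model. Like [1], that model treats a benchmark as a sample of constant variance and constant cost. With such samples, a polynomial dependence on $L_{\max}$ is unavoidable.

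We remove this dependence. We keep the experiment and the decay law of [1], but let the learner choose the bounce number, which [1] fixes for simplicity. Every bounce is charged. A long path of useful fidelity consists mostly of very good links, and such links can be measured more precisely per transmission. The difficulty is that link qualities are unknown and may differ by orders of magnitude, while small estimation biases add up along a path. We address this with a subroutine that turns benchmarking outcomes into a nearly unbiased Poisson count of link errors.

Our contributions are as follows.

- We give the algorithm CountPath (Section IV). Let $W=-\log p^{\rm path}(k^*)$ be the loss of the best path. The factor $L_{\max}^2$ in (1) becomes $(W+\Delta_\ell)\log(2L_{\max})$, and the number of paths enters the logarithm. If the best path beats the classical fidelity $2/3$, then $W<\log 3$.
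- We show that any algorithm for the Gaussian model, including those of [4], [5], can be run so that a sample of link $\ell$ costs about the infidelity of that link (Section IV).
- We prove a lower bound for all quantum protocols on every network, and match it within $O(\log L)$ as $\delta\to0$. We also show that this logarithm, and the adaptive choice of bounce numbers, are necessary (Section V).
- We extend the main bound to the QKD objective of [1] (Section VI).

## II. Background

### A. Network Benchmarking

A *shot* on link $\ell$ with bounce number $m\ge1$ uses the link $2m$ times. It returns a value in $[-1,1]$ with mean

$$b_m=A_\ell\,p_\ell^{2m}. \tag{2}$$

Here $p_\ell$ is the depolarizing parameter, and $A_\ell$ is an unknown constant caused by preparation and measurement errors [1], [2]. Shots are independent, and their law depends only on $(\ell,m)$. We assume (2) for all $m$.

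The subroutine Bench of [1] takes $T_0$ shots for each $m$ in a fixed set $\mathcal M$. One resource unit of [1] is therefore a constant number of link uses.

### B. Bernoulli Factories

A Bernoulli factory for $f$ uses flips of a coin with unknown heads probability $x$ to produce one flip with heads probability exactly $f(x)$. Call a procedure *fast* if the number of inputs it uses has exponential tails, uniformly over the admissible parameters.

**Lemma 1** (Nacu and Peres [6, Theorem 2, Propositions 12 and 21]). *If $I\subset(0,1)$ is a closed interval and $f:I\to(0,1)$ is real analytic, then $f$ has a fast factory on $I$. Compositions of fast procedures are fast.*

By a Chernoff bound, $N$ independent runs of a fast procedure use $O(N)$ inputs except with probability $e^{-N}$. The same holds for a Poisson$(N)$ number of runs.

## III. Model

### A. Network Model Parameters

The source and destination are joined by a set $\mathcal K$ of $K\ge2$ simple paths, which together use $L$ links. Parallel links are allowed. Path $k$ has link set $\mathcal L(k)$, incidence vector $\boldsymbol x(k)$, and at most $L_{\max}$ links. Since the paths are simple, no link set contains another.

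The *loss* of link $\ell$ is $r_\ell=-\log p_\ell$, which for a good link is about twice its infidelity. Path $k$ has loss $R(k)=\boldsymbol x(k)^T\boldsymbol r$ and fidelity $(1+e^{-R(k)})/2$. The best path $k^*$ is the unique minimizer of $R$, and $W=R(k^*)$. The link gaps are those of [1]:

$$\Delta_\ell=\min\{R(k)-W:\ x_\ell(k)\ne x_\ell(k^*)\}.$$

Links that lie on every path are omitted from sums involving gaps.

We assume $r_\ell\in(0,\bar r]$ and $A_\ell\in[A_0,1]$ for known constants $\bar r,A_0>0$. Hidden constants depend only on these two numbers. They play the role of the network-dependent constant in [1, Lemma 1].

### B. Online Learning Problem Formulation

A *benchmarking learner* repeatedly picks a link and a bounce number, observes a shot, and eventually outputs a path. Its resource complexity $Q$ is the total number of link uses. It is *$\delta$-correct* if it outputs $k^*$ with probability at least $1-\delta$ on every instance. Throughout, $\delta\le1/10$.

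## IV. A Link-Level Algorithm

This section describes CountPath and states its resource complexity. The proofs for Sections IV and V are in the Appendix.

### A. Algorithm Design

*1) The Count subroutine.* Imagine that errors strike link $\ell$ as a Poisson process of rate $r_\ell$ per use. Count imitates an ideal detector that watches $n$ uses. It first looks for a bounce number near $1/r_\ell$. If that is too expensive, it runs trials at all the remaining scales, with long trials correspondingly rare.

**Lemma 2** (Accuracy and cost of Count). *Let $n>0$, $\kappa\ge1$, $0<\beta\le\kappa$ and $D=\log(2+\kappa/\beta)$. There is a procedure $\mathrm{Count}(\ell,n,\kappa,\beta)$, using only shots on $\ell$, with the following properties.*

*(i) There are a random $\mu$ with $|\mu-nr_\ell|\le\beta$ surely, and a variable $Z$ that is Poisson$(\mu)$ given $\mu$, such that the output equals $Z$ with probability at least $1-e^{-\kappa}$.*

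*(ii) For a constant $C_0$, its cost $X$ satisfies $\mathbb E e^{\theta X}\le e^{C_0\theta nD}$ whenever $0\le\theta\le\beta/(C_0nD)$. In particular, $\mathbb EX\le C_0nD$.*

*2) The CountPath algorithm.* Each link is active, accepted or rejected. Rejected links are deleted and accepted links get weight zero. The algorithm halves its tolerance $\epsilon_t$ in each phase. It also maintains an upper bound $U_t$ on the loss of the active part of the best path, which determines how much it samples.

**Algorithm 1: CountPath**

Accept the links that lie on every path and make the others active. Set $\epsilon_1=\bar rL_{\max}$ and $U_1=2\epsilon_1$. For $t=1,2,\dots$, while the active set $\mathcal A_t$ is nonempty:

1. Set $\kappa_t=\log(8Lt^2/\delta)$, $\Lambda_t=\kappa_t+\log K$, $h_t=\min\{|\mathcal A_t|,L_{\max}\}$, and
$$n_t=\frac{512\,U_t\Lambda_t}{\epsilon_t^2},\qquad \beta_t=\min\Big\{\kappa_t,\frac{n_t\epsilon_t}{32h_t}\Big\}.$$
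2. For each $\ell\in\mathcal A_t$, set $\hat r_\ell=\mathrm{Count}(\ell,n_t,\kappa_t,\beta_t)/n_t$.
3. Let $\mathcal K_t$ be the set of paths with no rejected link, and put $\hat R_t(k)=\sum_{\ell\in\mathcal L(k)\cap\mathcal A_t}\hat r_\ell$.
4. For each $\ell\in\mathcal A_t$, let $R^{\rm in}_\ell$ and $R^{\rm out}_\ell$ be the minima of $\hat R_t$ over the paths of $\mathcal K_t$ that contain and avoid $\ell$, with $\min\emptyset=\infty$. Accept $\ell$ if $R^{\rm out}_\ell>R^{\rm in}_\ell+\epsilon_t/4$. Reject it if $R^{\rm in}_\ell>R^{\rm out}_\ell+\epsilon_t/4$.
5. Set $U_{t+1}=\min_{k\in\mathcal K_t}\hat R_t(k)+\epsilon_t$ and $\epsilon_{t+1}=\epsilon_t/2$.

Output the accepted links.

All weights are nonnegative. Hence, when $\mathcal K$ consists of all simple paths of an undirected or acyclic graph, Steps 4 and 5 take polynomial time. They need only shortest paths and, for $R_\ell^{\rm in}$ in the undirected case, a cheapest pair of vertex-disjoint paths [8]. Any upper bound on $K$ may replace $K$ in the algorithm and in its guarantee.

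### B. Quantum Resource Complexity Analysis

**Theorem 3** (Resource complexity of CountPath). *Let $\kappa^{(\ell)}=\log\big(L\log(2+L_{\max}/\Delta_\ell)/\delta\big)$ and $\Lambda^{(\ell)}=\kappa^{(\ell)}+\log K$. With probability at least $1-\delta$, Algorithm 1 outputs $k^*$ and satisfies both*

$$Q=O\!\left(\sum_\ell\frac{W+\Delta_\ell}{\Delta_\ell^2}\,\log\!\Big(2+\frac{L_{\max}\Delta_\ell}{W+\Delta_\ell}\Big)\,\Lambda^{(\ell)}\right) \tag{3}$$

*and*

$$Q=O\!\left(\sum_\ell\Big[\frac{W+\Delta_\ell}{\Delta_\ell^2}\,\Lambda^{(\ell)}+\frac{L_{\max}}{\Delta_\ell}\,\kappa^{(\ell)}\Big]\right). \tag{4}$$

To compare with (1), note that $W+\Delta_\ell\le\bar rL_{\max}$ and $K\le(L+1)^{L_{\max}}$. So (4) is always

$$O\Big(L_{\max}H\big[L_{\max}\log L+\log((1+H)/\delta)\big]\Big).$$

For $H\ge1$ this is never worse than (1), and it saves a factor $L_{\max}$ in the confidence term.

When $W$ and the gaps are $O(1)$, (3) is $O(H\log(2L_{\max})\log(KLH/\delta))$. Up to logarithms, this saves $L_{\max}^2$ if there are polynomially many paths, and at least $L_{\max}$ on every topology.

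The bounds in [4], [5] use finer instance parameters than $H$. The next theorem improves those bounds as well. In the *Gaussian link model*, where they are proved, a query to link $\ell$ costs one unit and returns a sample of $\mathcal N(r_\ell,1)$.

**Theorem 4** (Accelerating any bandit algorithm). *Let $\mathsf G$ be any algorithm for the Gaussian link model. Let $N_\ell$ be its number of queries to link $\ell$, and put $N=\sum_\ell N_\ell$ and $\kappa=\log(L\log(2+N)/\delta)$. There is a benchmarking learner that can be coupled with $\mathsf G$ so that, with probability at least $1-\delta$, it gives the same output at cost*

$$Q=O\Big(\sum_\ell r_\ell N_\ell+\sqrt{LN\kappa}+L\kappa\Big).$$

Thus, on every instance, the leading terms of [4], [5] are multiplied by $O(\max_\ell r_\ell)$. If all links have loss $O(1/L_{\max})$, the gain is a factor $L_{\max}$. The learner does not need to know the losses.

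## V. Lower Bounds and Optimality

We now compare benchmarking with a much stronger class of methods. A *quantum protocol* uses link $\ell$ as the channel $\rho\mapsto p_\ell\rho+(1-p_\ell)I/2$, at unit cost. It has perfect operations, unlimited quantum memory and free entanglement. It chooses the next link, and when to stop, from its measurement outcomes.

Let $d(r,s)=r\log(r/s)-r+s$ be the Kullback–Leibler divergence between Poisson laws. Define

$$\mathcal S(k,k')=\{\boldsymbol s\in(0,\bar r]^L:\ \boldsymbol x(k)^T\boldsymbol s\le\boldsymbol x(k')^T\boldsymbol s\},\qquad \mathcal S=\bigcup_{k\ne k^*}\mathcal S(k,k^*),$$

$$T^*=\inf\Big\{\sum_\ell w_\ell:\ \boldsymbol w\ge0,\ \ \sum_\ell w_\ell\, d(r_\ell,s_\ell)\ge1\ \text{ for all }\boldsymbol s\in\mathcal S\Big\}.$$

**Theorem 5** (Optimal cost on every network).

*(i) Every $\delta$-correct quantum protocol has $\mathbb EQ\ge T^*\log\frac1{2.4\delta}$.*

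*(ii) There is a $\delta$-correct benchmarking learner with $\mathbb EQ\le O\big(T^*\log L\,\log\frac1\delta\big)+Q_0$ on every instance, where $Q_0$ depends on the instance but not on $\delta$.*

**Theorem 6** (Tightness and separation). *In (b) and (c), let $\bar r=2$, and let shots be $\pm1$-valued with $A_\ell=1/2$.*

*(a) Take $K$ link-disjoint paths of $h$ links each, with each path's loss spread evenly over its links and all gaps at most $W$. Then $T^*\ge\frac14\sum_\ell(W+\Delta_\ell)/\Delta_\ell^2$.*

*(b) Let $h$ be a power of two and $\Delta\le1/2$. Take one path of $h$ links of loss $\Delta/h$, and one direct link of loss $2\Delta$. Then $T^*=O(h/\Delta)$, but every $\delta$-correct benchmarking learner has*
$$\mathbb EQ=\Omega\Big(\frac h\Delta\log(2h)\log\frac1\delta\Big).$$

*(c) Take one path of $h$ links of loss $1/h$, and $h$ direct links of loss $1+1/h$. Consider a $\delta$-correct learner that only calls Bench with fixed $(\mathcal M,T_0)$, and let $M=\max\mathcal M$. Even if it sees every shot, it has*
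$$\mathbb EQ=\Omega\Big(\big(M+\tfrac hM\big)H\log\frac1\delta\Big).$$

All these lower bounds on $\mathbb EQ$ also apply to any budget within which the learner outputs $k^*$ with probability $1-\delta$. They can therefore be compared directly with Theorem 3.

Part (a) shows that the factor $(W+\Delta_\ell)/\Delta_\ell^2$ in (3) is necessary for all quantum protocols. Part (b) shows that neither $\log L_{\max}$ in (3) nor $\log L$ in Theorem 5(ii) can be removed. On the network of part (c), where $L_{\max}=h$, the comparison is as follows.

| Method | Cost |
|---|---|
| Guarantee (1) for BeQuP-Link | $O(h^2H\log(h/\delta))$ |
| Any learner with a constant bounce set | $\Omega(hH\log(1/\delta))$ |
| Any learner with a fixed bounce set tuned to the network | $\Omega(\sqrt h\,H\log(1/\delta))$ |
| CountPath | $O(H\log(h/\delta))$ |

## VI. Learning Best Path for QKD

Wang et al. reduce maximizing the secret key fraction to minimizing $\sum_{\ell\in\mathcal L(k)}f(r_\ell)$, where $f(r)=-\log\frac{2e^{-r}+1}{3}$.

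**Corollary 7.** *Define $k^*$, $W$ and the gaps using the losses $f(r_\ell)$. With probability at least $1-2\delta$, a benchmarking learner finds $k^*$ within the bounds (3) and (4), plus $O(\log(1/\delta))$.*

*Proof.* The function $f(r)/r$ extends analytically to $[0,\bar r]$, with values in $(0,2/3]$. Apply Lemma 1 to the level-0 offset coin of Appendix A. This gives a fast coin of probability $f(r_\ell)/r_\ell$ that uses bounce numbers 1 and 2.

Keep each error reported by Count with this probability. Thinning preserves the Poisson law, so Lemma 2(i) holds with $f(r_\ell)$ in place of $r_\ell$, and the proof of Theorem 3 applies. If $q$ is the resulting cost bound, at most $q$ errors are reported, because each one needs a shot. The first $q$ thinning coins cost $O(q+\log(1/\delta))$ with probability $1-\delta$. ∎

## VII. Related Works

The closest work is Wang et al. [1], whose problem, gaps and decay law we use. Liu et al. applied benchmarking to link selection [10] and to inter-domain path selection [11]. Helsen and Wehner [2] introduced network benchmarking and studied its accuracy per transmission on a single link. Harper et al. [7] proved that sequence lengths near $1/r$ give multiplicative precision, and noted that the resulting estimator is biased. Our doubling search over bounce numbers $1$ and $2^j+1$ is theirs. Count adds control of the bias, including when the budget is too small to finish that search.

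In combinatorial pure exploration, a bound of the form (1) goes back to Chen et al. [3], who also accept and reject individual elements. Refinements appear in [12], [13]. Chen et al. [4] found the optimal coefficient of $\log(1/\delta)$ in the Gaussian model up to a constant, and Katz-Samuels et al. [5] replaced the union bound by a Gaussian width. More recent work settles the gap-entropy conjecture for single arms [14] and studies adaptivity in linear bandits [15]. In all of these, the noise level of a sample is fixed. Using variance to remove the action size from a bound is known in regret minimization [16].

Several of our tools are borrowed. Running expensive trials rarely follows randomized multilevel estimation [17]. Flipping a Poisson number of coins to obtain an exponential is used in [18]. Treating a depolarizing channel as a classical mixture follows [19]. The program defining $T^*$ follows [20], and exploring before verifying follows [21], [4].

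## VIII. Conclusion

Choosing bounce numbers adaptively replaces the factor $L_{\max}^2$ of [1] by a path loss times a logarithm. As $\delta\to0$, link-level benchmarking is within a tight factor $O(\log L)$ of every quantum protocol. We have not determined how much of the term $\log K$ in Theorem 3 is needed at moderate confidence, and we have not treated path-level feedback. The constants inherited from Lemma 1 are not optimized.

## References

[1] X. Wang, M. Liu, X. Liu, Z. Li, M. Hajiesmaili, J. C. S. Lui, D. Towsley. Learning best paths in quantum networks. INFOCOM 2025. arXiv:2506.12462.

[2] J. Helsen, S. Wehner. A benchmarking procedure for quantum networks. npj Quantum Inf., 2023.

[3] S. Chen, T. Lin, I. King, M. R. Lyu, W. Chen. Combinatorial pure exploration of multi-armed bandits. NeurIPS 2014.

[4] L. Chen, A. Gupta, J. Li, M. Qiao, R. Wang. Nearly optimal sampling algorithms for combinatorial pure exploration. COLT 2017.

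[5] J. Katz-Samuels, L. Jain, Z. Karnin, K. Jamieson. An empirical process approach to the union bound. NeurIPS 2020.

[6] Ş. Nacu, Y. Peres. Fast simulation of new coins from old. Ann. Appl. Probab. 15(1A):93–115, 2005.

[7] R. Harper, I. Hincks, C. Ferrie, S. T. Flammia, J. J. Wallman. Statistical analysis of randomized benchmarking. Phys. Rev. A, 2019.

[8] J. W. Suurballe. Disjoint paths in a network. Networks, 1974.

[9] E. Kaufmann, O. Cappé, A. Garivier. On the complexity of best-arm identification in multi-armed bandit models. JMLR, 2016.

[10] M. Liu, Z. Li, X. Wang, J. C. S. Lui. LinkSelFiE: Link selection and fidelity estimation in quantum networks. INFOCOM 2024.

[11] M. Liu, Z. Li, K. Cai, J. Allcock, S. Zhang, J. C. S. Lui. Quantum BGP with online path selection via network benchmarking. INFOCOM 2024.

[12] V. Gabillon, A. Lazaric, M. Ghavamzadeh, R. Ortner, P. Bartlett. Improved learning complexity in combinatorial pure exploration bandits. AISTATS 2016.

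[13] T. Cao, A. Krishnamurthy. Disagreement-based combinatorial pure exploration. COLT 2019.

[14] P. M. Aronow, N. Kallus, P. Lopatto. A positive resolution of the gap-entropy conjecture. arXiv:2609.10529.

[15] A. Maiti, Y. Xu, K. Jamieson. On the power of adaptivity for ε-best arm identification in linear bandits. arXiv:2605.15663.

[16] N. Merlis, S. Mannor. Batch-size independent regret bounds for the combinatorial multi-armed bandit problem. COLT 2019.

[17] C.-H. Rhee, P. W. Glynn. Unbiased estimation with square root convergence for SDE models. Oper. Res., 2015.

[18] S. Dughmi, J. Hartline, R. Kleinberg, R. Niazadeh. Bernoulli factories and black-box reductions in mechanism design. STOC 2017.

[19] Z. Ji, G. Wang, R. Duan, Y. Feng, M. Ying. Parameter estimation of quantum channels. IEEE Trans. Inf. Theory, 2008.

[20] A. Garivier, E. Kaufmann. Optimal best arm identification with fixed confidence. COLT 2016.

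[21] Z. Karnin. Verification based solution for structured MAB problems. NeurIPS 2016.

## Appendix

### A. Proof for Count (Lemma 2)

Fix a link and drop its index. Put

$$a=\min\{1/5,\ A_0e^{-2\bar r}\},\qquad \Gamma=8\log(1/a).$$

For each *level* $j\ge0$, put

$$m_j=2^j,\qquad z_j=b_{m_j+1}/b_1=e^{-2m_jr},\qquad y_j=m_jr/\Gamma .$$

Then $b_1\ge a$, $z_0\ge a$ and $z_{j+1}=z_j^2$. Moreover,

$$z_j\ge a\ \Longrightarrow\ y_j\le1/16. \tag{5}$$

Call level $j$ *good* if $a\le z_j\le0.55$.

*1) Tests and searches.* Since $b_1\ge a$, a constant number of shots with bounce numbers $1$ and $m_j+1$ estimates $z_j$ within $a/4$ with probability at least $0.9$. Call this estimate a *look*. It costs $O(m_j)$.

A *test of strength* $g\ge1$ takes the median of $O(g)$ looks. It is *accurate*, meaning within $a/4$ of $z_j$, with probability at least $1-e^{-g}$. It *fires* if the median is at most $1/2$. An accurate test that fires implies $z_j\le0.55$. An accurate test that does not fire implies $z_{j+1}>0.45^2>a$.

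A *search* over levels $i,\dots,i'-1$ tests them in order and stops at the first that fires. We obtain:

(S) If $z_i\ge a$ and all tests are accurate, then either the search stops at a good level, or nothing fires and $z_{i'}\ge a$.

The *pilot* with parameters $(j_0,\kappa)$ is the search over $0,\dots,j_0-1$ with strength $\kappa+1+j_0-j$ at level $j$. All its tests are accurate except with probability $e^{-\kappa}/2$. It costs $O(\kappa m_{j_0})$, and nothing if $j_0=0$.

*2) Two coins.* Suppose $z_j\ge a$, so that $b_1,b_{m_j+1}\in[a^2,1]$. Given a shot $Y$ of mean $b$, declaring heads with probability $1/2+Y/4$ gives a coin of probability $1/2+b/4$. Lemma 1 turns it into a coin of probability

$$\psi(b)=\tfrac12+\tfrac{\log b}{\Gamma}\in[\tfrac14,\tfrac12].$$

A fair mixture of a $\psi(b_1)$ coin and a negated $\psi(b_{m_j+1})$ coin has probability exactly $1/2+y_j$. This is the *offset coin*.

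At a good level, $y_j$ lies in the fixed interval $[\log(1/0.55)/(2\Gamma),\,1/16]$. Applying Lemma 1 to $x\mapsto x-1/2$ gives the *loss coin*, of probability exactly $y_j$. Both coins are fast, uniformly in $j$, and each of their shots costs $O(m_j)$.

*3) The procedure.* Let $j_0$ and $J$ be the least levels with $m_{j_0}\ge n/\kappa$ and $m_J\ge\Gamma n/\beta$. Then $0\le J-j_0=O(D)$. Run the pilot $(j_0,\kappa)$, at cost $O(n)$.

*Case 1: the pilot fires at level $j$.* Flip Poisson$(\Gamma n/m_j)$ loss coins and return the number of heads. Abort and return 0 if the cost would exceed a sufficiently large constant times $n$.

*Case 2: nothing fires.* Put $g=\lceil C_1D\rceil$ and $\eta=e^{-g}$. For each $j_0\le j<J$, run Poisson$(2\Gamma n/m_j)$ independent *trials*, and return the total number of successes. A trial at level $j$ succeeds if it passes the following three steps. Each step uses fresh shots, and the trial ends at its first failure.

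- *Filter.* A vote is a look at level $j$, and it is positive if the estimate lies in $[3a/4,\,0.6]$. Let $v_j$ be the probability of a positive vote. Take up to $C_2g$ votes. Fail as soon as a vote leaves the positives without a strict majority.
- *Locate.* Search levels $j_0,\dots,j$ with strength $g$. Pass if the search stops exactly at $j$. Let $\pi_j$ be the probability of this event.
- *Flip.* Flip a loss coin and a coin of probability $1/(4v_j-2)$. Pass if both are heads. Fail if together they need more than $C_3g$ shots.

The last coin is the factory for $x\mapsto1/(8x-2)$ on $[0.45,0.5]$, fed with coins of probability $v_j/2$. At a good level $v_j\ge0.9$, so both factories in the Flip step are valid. At other levels we use only the cap on their cost.

*4) Accuracy.* If some pilot test is inaccurate, set $\mu=nr$ and draw $Z$ independently. Assume from now on that the pilot is accurate.

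In Case 1, level $j$ is good by (S). Without the abort, the output is Poisson with mean $\Gamma ny_j/m_j=nr$. Since $\Gamma n/m_j>\Gamma\kappa\ge\kappa+1$, an abort has probability at most $e^{-\kappa}/2$.

In Case 2, (S) gives $z_{j_0}\ge a$. Let $q_j$ be the success probability of a trial. The output is exactly Poisson, with mean

$$\mu=\sum_{j_0\le j<J}\frac{2\Gamma n}{m_j}\,q_j .$$

Consider a good level. The lead of the positive votes is a random walk with up-probability $v_j\ge0.9$. It stays positive forever with probability $2v_j-1$, and it is at zero at time $t$ with probability at most $0.6^t$. For large $C_2$, the filter therefore passes with probability within $\eta$ of $2v_j-1$. For large $C_3$, the Flip step passes with probability within $\eta$ of $y_j/(4v_j-2)$. Hence $|q_j-\pi_jy_j/2|\le2\eta\pi_j$. As $n/m_j\le\kappa$, this level contributes $\pi_jnr$ to $\mu$, up to an error $4\Gamma\kappa\eta\pi_j$.

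A level that is not good contributes at most $2\Gamma\kappa\pi_j$.

The $\pi_j$ are the stopping probabilities of a single search over $j_0,\dots,J-1$. Let $\pi_\infty=1-\sum_j\pi_j$ and $\eta'=(J-j_0)\eta$. By (S), the levels that are not good have total probability at most $\eta'$. Also $\pi_\infty\le\eta'$ unless $z_J\ge a$, in which case (5) gives $nr\le\beta/16$. Finally, (5) at level $j_0$ gives $nr\le\Gamma\kappa/16$. Together,

$$|\mu-nr|\le\beta/16+O(\kappa De^{-C_1D})\le\beta$$

for a large constant $C_1$. This proves (i).

*5) Cost.* This step does not assume an accurate pilot. Case 1 costs $O(n)$ surely. In Case 2, a trial at level $j<J$ costs at most $O(gm_j)=O(Dn/\beta)$.

If $z_j\notin[a/2,\,0.65]$, then $v_j\le0.1$. The filter then takes $O(1)$ votes in expectation and passes with probability at most $0.6^{C_2g}\le\eta$. Such a trial has expected cost $O(m_j)$, so its level has expected cost $O(n)$.

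Because $z_{j+1}=z_j^2$, only $O(1)$ levels have $z_j\in[a/2,\,0.65]$. Each of them has expected cost $O(nD)$.

The cost of Case 2 is thus a compound Poisson variable with mean $O(nD)$ and jumps $O(Dn/\beta)$. Inserting $e^x-1\le2x$, valid on $[0,1]$, into its moment generating function proves (ii). ∎

### B. Proof for Algorithm 1 (Theorem 3)

Let $R_t(k)=\sum_{\ell\in\mathcal L(k)\cap\mathcal A_t}r_\ell$, $W_t=R_t(k^*)$ and $G_t(k)=R_t(k)-W_t$. We maintain the following invariant at the start of phase $t$:

(I) Every accepted link is on $k^*$, no rejected link is on $k^*$, and $W_t+\epsilon_t\le U_t\le W+3\epsilon_t$.

It holds for $t=1$. Under (I), zeroing the accepted links lowers the loss of $k^*$ at least as much as that of any other path. Hence $G_t(k)\ge R(k)-W\ge0$ for all $k\in\mathcal K_t$.

*1) High probability event.* Condition on the past, assume (I), and drop the index $t$. Except with probability $Le^{-\kappa}$, every call to Count returns the variable $Z$ of Lemma 2. Given the means $\mu$, the sum of these variables along $k$ is Poisson with a mean $\mu(k)$ satisfying

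$$|\mu(k)-nR_t(k)|\le h\beta\le n\epsilon/32 .$$

In particular, $\mu(k)\le n(U+G(k))$.

A Poisson$(\mu)$ variable is within $\sqrt{2\mu\Lambda}+\Lambda$ of its mean except with probability $2e^{-\Lambda}$. Since $U\ge\epsilon$,

$$\frac{\sqrt{2\mu(k)\Lambda}+\Lambda}{n}\le\frac{\epsilon}{16}\sqrt{1+\frac{G(k)}U}+\frac{\epsilon}{512}\le\frac{\epsilon+G(k)}{16}+\frac{\epsilon}{512}.$$

A union bound over paths shows that, except with further probability $2e^{-\kappa}$,

$$|\hat R_t(k)-R_t(k)|\le(\epsilon_t+G_t(k))/8\qquad\text{for all }k\in\mathcal K_t. \tag{6}$$

Next, the definitions give

$$\frac\kappa\beta=\max\Big\{1,\frac{32h\kappa}{n\epsilon}\Big\}\le\max\Big\{1,\frac{h\epsilon}{U}\Big\}\le|\mathcal A|. \tag{7}$$

Let $D_t=\log(2+\kappa_t/\beta_t)$. Apply Lemma 2(ii) with $\theta=\beta/(C_0nD)$, and then Markov's inequality. Except with probability $e^{-\beta|\mathcal A|}\le e^{-\kappa}$,

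$$\text{phase }t\text{ costs at most }2C_0|\mathcal A_t|\,n_tD_t. \tag{8}$$

So (6) or (8) fails with probability at most $(L+3)e^{-\kappa_t}\le\delta/(2t^2)$. These probabilities sum to less than $\delta$. It remains to argue deterministically from (6) and (8).

*2) Correctness.* By (6),

$$\hat R_t(k)-\hat R_t(k^*)\ge\tfrac78G_t(k)-\epsilon_t/4 .$$

Fix an active link $\ell$. Of the two minima in Step 4, the one over paths agreeing with $k^*$ on $\ell$ is at most $\hat R_t(k^*)$. The other is at least $\hat R_t(k^*)+\frac78\Delta_\ell-\epsilon_t/4$. Hence $\ell$ is never decided wrongly, and it is decided once $\epsilon_t\le\Delta_\ell$.

Also, (6) gives $|\min_k\hat R_t(k)-W_t|\le\epsilon_t/8$. Since $W_{t+1}\le W_t\le W$, (I) holds in phase $t+1$. The algorithm therefore outputs $k^*$.

*3) Complexity.* Link $\ell$ is active only in phases with $\epsilon_t\ge\Delta_\ell/2$. In those phases, $\kappa_t=O(\kappa^{(\ell)})$ and $\Lambda_t=O(\Lambda^{(\ell)})$. By (8), we may charge $O(n_tD_t)$ to each active link.

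By (7), $D_t\le\log(3+L_{\max}\epsilon_t/U_t)$. The map $U\mapsto U\log(3+c/U)$ is increasing for $c\ge0$, and $U_t\le3(W+\epsilon_t)$. Thus $n_tD_t=O(\Lambda_t\varphi(\epsilon_t))$, where

$$\varphi(\epsilon)=\frac{W+\epsilon}{\epsilon^2}\log\Big(2+\frac{L_{\max}\epsilon}{W+\epsilon}\Big).$$

With $y=1+W/\epsilon$ we have $\epsilon\varphi(\epsilon)=y\log(2+L_{\max}/y)$, which is nonincreasing in $\epsilon$. Therefore

$$\sum_{t:\ \epsilon_t\ge\Delta_\ell/2}\varphi(\epsilon_t)\le2\varphi(\Delta_\ell/2)\le8\varphi(\Delta_\ell),$$

and (3) follows.

For (4), use $D_t\le1+\kappa_t/\beta_t$. With (7), this gives $n_tD_t\le2n_t+32L_{\max}\kappa_t/\epsilon_t$. Both terms sum geometrically over the phases in which $\ell$ is active. ∎

### C. Proof of Theorem 4

*1) A Gaussian from a coin.* Take a coin of probability $x$. Propose $\xi$ with density proportional to $e^{-\xi^2/2+\max(\xi,0)}$, and flip the coin Poisson$(|\xi|)$ times. Accept if $\xi\ge0$ and no flip is tails, or if $\xi<0$ and no flip is heads.

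The acceptance probabilities are $e^{-\xi(1-x)}$ and $e^{\xi x}$, respectively. So an accepted $\xi$ has density proportional to $e^{-\xi^2/2+x\xi}$, which is $\mathcal N(x,1)$. A proposal is accepted with probability bounded below, so repeating until acceptance is fast. Applying this to the offset coin and rescaling gives an exact sample of $\mathcal N(r_\ell,\Gamma^2/m_j^2)$ whenever $z_j\ge a$.

*2) Blocks.* We answer the queries of $\mathsf G$ to link $\ell$ from blocks, generated when needed. Block $i\ge1$ has size $B_i=2^i\lceil\kappa_i\rceil$, where now $\kappa_i=\log(4Li^2/\delta)$.

To generate it, run the pilot $(\lfloor i/2\rfloor,\kappa_i)$. Let $j$ be the level that fires, or $\lfloor i/2\rfloor$ if none does. If the pilot is accurate, (S) gives $z_j\ge a$ and $1/m_j=O(r_\ell+2^{-i/2})$.

Average $\lceil\Gamma^2\rceil B_i/m_j^2\ge\kappa_i+1$ of the samples above. The average is Gaussian, with mean $r_\ell$ and known variance at most $1/B_i$. Add independent Gaussian noise to make the variance exactly $1/B_i$. Then draw $B_i$ values from the conditional law of a unit-variance Gaussian sample given its average. This law does not involve $r_\ell$, and the values are independent $\mathcal N(r_\ell,1)$.

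*3) Cost.* Except with probability $e^{-\kappa_i}$, the pilot is accurate and the block costs

$$O\big(\kappa_i2^{i/2}+B_i/m_j\big)=O\big(r_\ell B_i+\sqrt{B_i\kappa_i}\big).$$

The failure probabilities sum to less than $\delta$ over all links and blocks. The last block of link $\ell$ has $B_i=O(N_\ell+\kappa)$ and $\kappa_i=O(\kappa)$, and the cost bounds grow geometrically. So link $\ell$ costs $O(r_\ell N_\ell+\sqrt{N_\ell\kappa}+\kappa)$. Sum over links and apply Cauchy–Schwarz. ∎

### D. Proof of Theorem 5

*1) Lower bound.* We use the change-of-measure inequality [9, Lemma 1]. Suppose a $\delta$-correct learner draws $N_i$ samples from source $i$. Let $\mathrm{KL}_i$ be the divergence between that source's laws under $\boldsymbol r$ and $\boldsymbol s$. If $\boldsymbol s$ has a unique best path other than $k^*$, then

$$\sum_i\mathbb E_{\boldsymbol r}[N_i]\,\mathrm{KL}_i\ge\log\frac1{2.4\delta}. \tag{9}$$

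We may assume $\mathbb EQ<\infty$. Then (9) extends by continuity to every $\boldsymbol s\in\mathcal S(k,k^*)$, $k\ne k^*$. Indeed, lower one link of $\mathcal L(k)\setminus\mathcal L(k^*)$ slightly, and break ties by a still smaller decrease of all losses.

The inequality uses only that $k^*$ is output with probability at least $1-\delta$ under $\boldsymbol r$ and at most $\delta$ under $\boldsymbol s$. It therefore also applies to a run truncated at a high-probability budget, as claimed after Theorem 6.

One use of link $\ell$ can be implemented by drawing a Poisson$(r_\ell)$ variable. The qubit is left alone if the draw is zero, and replaced by $I/2$ otherwise. Given the draws, nothing in the protocol depends on $\boldsymbol r$. So a quantum protocol is a randomized algorithm that makes one Poisson draw per link use. By (9), the vector $\mathbb E[N_\ell]/\log(1/(2.4\delta))$ is feasible for $T^*$. This proves (i).

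We also note that $T^*\ge1/(\bar rL)$. Fix $k\ne k^*$. Raise one link of $\mathcal L(k^*)\setminus\mathcal L(k)$ to $\bar r$, and divide the losses on $\mathcal L(k)\setminus\mathcal L(k^*)$ by $L$. The result lies in $\mathcal S$, and every $d(r_\ell,s_\ell)$ is at most $\bar rL$.

*2) Certificates.* A *certificate of size $\tau$* consists of a path $\hat k$, weights $w_\ell\ge\tau/L$ with $\sum_\ell w_\ell\le2\tau$, and, for each $k\ne\hat k$, a vector $\boldsymbol u^k\in[-1/2,L^2]^L$ and a number $c_k$ such that

$$\sum_\ell w_\ell s_\ell u^k_\ell\le c_k\qquad\text{for all }\boldsymbol s\in\mathcal S(k,\hat k). \tag{10}$$

Its *margin* at $\boldsymbol r$ is $\min_{k\ne\hat k}\big[\sum_\ell w_\ell r_\ell\log(1+u_\ell^k)-c_k\big]$.

We claim that if $\tau>T^*$, some certificate has margin at least $1/2$ at $\boldsymbol r$. Take $\hat k=k^*$. Take a feasible vector for $T^*$ with sum at most $\tau$, and add $\tau/L$ to each entry to get $\boldsymbol w$.

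Fix $k\ne k^*$. Let $\boldsymbol s^*$ minimize $F(\boldsymbol s)=\sum_\ell w_\ell d(r_\ell,s_\ell)$ over the convex set $\mathcal S(k,k^*)$. The minimum exists because $d(r,s)\to\infty$ as $s\to0$. Put $u^*_\ell=r_\ell/s^*_\ell-1$ and $c^*=\sum_\ell w_\ell s^*_\ell u^*_\ell$.

Since $\partial_\ell F(\boldsymbol s^*)=-w_\ell u_\ell^*$, first-order optimality gives (10) for $(\boldsymbol u^*,c^*)$. Moreover,

$$\sum_\ell w_\ell r_\ell\log(1+u^*_\ell)-c^*=F(\boldsymbol s^*)\ge1 .$$

Set $\boldsymbol u^k=\boldsymbol u^*/2$ and $c_k=c^*/2$. Then (10) holds, $u^k_\ell\ge-1/2$, and concavity of the logarithm gives margin at least $1/2$.

It remains to check $u^*_\ell\le2L^2$. Let $\boldsymbol\sigma=\boldsymbol x(k)-\boldsymbol x(k^*)$. The KKT conditions read $w_\ell u^*_\ell=\lambda\sigma_\ell+\nu_\ell$, where $\lambda,\nu_\ell\ge0$, and $\nu_\ell=0$ unless $s_\ell^*=\bar r$. Suppose $u^*_\ell>0$. Then $s_\ell^*<\bar r$, so $\lambda>0$ and $u^*_\ell=\lambda/w_\ell\le\lambda L/\tau$. Complementary slackness gives $\boldsymbol\sigma^T\boldsymbol s^*=0$. Choose $e$ with $\sigma_e=-1$.

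- If $s^*_e<\bar r$, then $\lambda=-w_eu_e^*\le2\tau$.
- Otherwise some $e'$ with $\sigma_{e'}=1$ has $s^*_{e'}\ge\bar r/L$, so $\lambda\le w_{e'}u^*_{e'}\le2\tau L$.

In both cases $u^*_\ell\le2L^2$, which proves the claim.

*3) The learner.* Let $\omega=\log(1+L^2)$, which bounds every $|\log(1+u^k_\ell)|$. In round $i=0,1,\dots$, put

$$\tau=\frac{2^i}{\bar rL},\qquad \kappa=\log\frac{4L2^i}{\delta}+100K\omega^2(32\bar r\tau+1).$$

Using bounce numbers 1 and 2, compute $\hat{\boldsymbol r}$ with $\|\hat{\boldsymbol r}-\boldsymbol r\|_\infty\le1/(16\tau\omega)$ with probability $0.99$. By Hoeffding's inequality, this costs $O(L(1+\tau^2\omega^2)\log L)$.

If no certificate of size $\tau$ has margin at least $3/8$ at $\hat{\boldsymbol r}$, go to the next round. Otherwise choose one, and draw $Z_\ell=\mathrm{Count}(\ell,16\kappa w_\ell,\kappa,\kappa/L^3)$ for every link. Output $\hat k$ if

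$$\sum_\ell Z_\ell\log(1+u_\ell^k)\ge16\kappa c_k+2\kappa\qquad\text{for all }k\ne\hat k, \tag{11}$$

and otherwise go to the next round. Below we replace the counts by the Poisson variables of Lemma 2, which changes probabilities by at most $Le^{-\kappa}$.

*4) Correctness.* If $\hat k\ne k^*$, then $\boldsymbol r\in\mathcal S(k^*,\hat k)$. By (10),

$$\mathbb E\Big[\prod_\ell(1+u^{k^*}_\ell)^{Z_\ell}\ \Big|\ \boldsymbol\mu\Big]=\exp\Big(\sum_\ell\mu_\ell u_\ell^{k^*}\Big)\le e^{16\kappa c_{k^*}+\kappa}.$$

So (11) holds with probability at most $e^{-\kappa}$. Round $i$ errs with probability at most $(L+1)e^{-\kappa}\le\delta2^{-i-1}$, and these probabilities sum to at most $\delta$.

*5) Complexity.* Let $\tau>T^*$ and suppose $\hat{\boldsymbol r}$ is accurate. Margins at $\boldsymbol r$ and $\hat{\boldsymbol r}$ differ by at most $1/8$. So a certificate is found, and its margin at $\boldsymbol r$ is at least $1/4$.

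Given $\boldsymbol\mu$, the left side of (11) has mean at least $16\kappa c_k+4\kappa-\kappa\omega/L^2\ge16\kappa c_k+3\kappa$. Its variance is at most $\omega^2\kappa(32\bar r\tau+1)$. By Chebyshev's inequality and a union bound, (11) fails with probability at most $0.01$. Thus each round with $\tau>T^*$ stops with probability at least $7/8$.

By Lemma 2(ii), round $i$ has expected cost $O(\tau\log L\log(1/\delta))+Q_14^i$, where $Q_1$ depends on neither $i$ nor $\delta$. The first $\tau$ above $T^*$ is at most $2T^*$. Summing the two geometric series proves (ii). ∎

### E. Proof of Theorem 6

*Part (a).* Let path $k\ne k^*$ have loss $W+\Delta(k)$. Lower each of its links to $W/h$. Since $d(r,s)\le(r-s)^2/s$, each has divergence at most $\Delta(k)^2/(hW)$. A feasible $\boldsymbol w$ therefore puts weight at least $hW/\Delta(k)^2$ on path $k$, and

$$T^*\ge\sum_{k\ne k^*}\frac{hW}{\Delta(k)^2}.$$

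The links of $k^*$ have the same gap as those of the second-best path, and $W+\Delta_\ell\le2W$. The claim follows.

For the remaining parts, bounding divergence by chi-square shows that a shot with bounce number $m$ has

$$\mathrm{KL}\le(e^{-2mr}-e^{-2ms})^2\le\min\big\{1,\ 4m^2(r-s)^2e^{-4m\min(r,s)}\big\}. \tag{12}$$

*Part (b).* Write $h=2^J$. Choose $j$ uniformly from $\{0,\dots,J\}$. Then choose $2^j$ links of the long path uniformly, and raise each by $2\Delta/2^j$. The direct link becomes best.

Put $y=4m\Delta$. By (12), the average divergence of a shot with bounce number $m$ is at most

$$\frac1{h(J+1)}\sum_{j=0}^J\min\{2^j,\ y^2/2^j\}\le\frac{4y}{h(J+1)}=2m\cdot\frac{8\Delta}{h(J+1)}.$$

The shot costs $2m$. Averaging (9) over these alternatives gives $\mathbb EQ\ge\frac{h(J+1)}{8\Delta}\log\frac1{2.4\delta}$.

To bound $T^*$, take $\boldsymbol s\in\mathcal S$. Let $S_1$ be the loss of the long path and $S_2\le S_1$ that of the direct link. Either $S_1\ge3\Delta/2$ or $S_2\le3\Delta/2$. By the log-sum inequality,

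$$\sum_\ell d(r_\ell,s_\ell)\ge d(\Delta,S_1)+d(2\Delta,S_2)\ge\Delta\min\{d(1,\tfrac32),\ d(2,\tfrac32)\}\ge\Delta/14 .$$

So $w_\ell=14/\Delta$ is feasible, and $T^*=O(h/\Delta)$.

*Part (c).* All gaps equal $\Delta=1/h$, and $H=2h/\Delta^2$.

First raise every link of the long path by $\Delta/h$. By (12), the divergence per link use is at most $2M\Delta^2/h^2$. So (9) gives

$$\mathbb EQ\ge\frac{h^2}{2M\Delta^2}\log\frac1{2.4\delta}.$$

Next, starting again from $\boldsymbol r$, lower one direct link to loss 1. A Bench call on that link has divergence at most $T_0\Delta^2\sum_{m\ge1}4m^2e^{-4m}\le T_0\Delta^2$, and it costs at least $2MT_0$. Apply (9) to each of the $h$ direct links and add the results:

$$\mathbb EQ\ge\frac{2hM}{\Delta^2}\log\frac1{2.4\delta}.$$

Averaging the two bounds proves (c). ∎
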